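\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbb E}
\newcommand{\gh}{\widehat g}
\newcommand{\Mset}{\mathcal M}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Multiscale Gradient Tracking for Instance-Optimal Sparsification in Byzantine-Resilient Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to choose a shared sparsification mask when Byzantine workers can forge the reports on which the choice is based.
Guarantees stated through a contraction factor do not distinguish a data-dependent mask from a random one.
We compare instead with the best attack-free schedule that knows the whole gradient sequence in advance and refreshes $r$ of the $m$ rows per slot.
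We propose a deterministic multiscale tracker that uploads $s={\cal O}(r\log(m/r))$ rows per slot.
On every sequence and under every attack, its cumulative squared error is at most a constant times that of the schedule, plus a manipulation term that is proportional to $Br/s$ up to logarithms, where $B$ is the number of Byzantine workers.
It needs neither an honest majority nor the value of $B$.
We prove that the logarithmic bandwidth overhead is necessary and that the manipulation term is optimal up to logarithms when $s\le Br/5$ and the honest workers are not too few.
In contrast, top-row selection loses a factor $\Omega(m/s^2)$ even without an attack, with or without a random reserve.
In penalty-based federated learning, the tracker preserves the Byzantine error floor and replaces the worst-case compression error by the clairvoyant one.
\end{abstract}

\section{Introduction}
In federated learning (FL), a server trains a model from vectors uploaded by many workers~\cite{mcmahan}.
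To save bandwidth, a worker can upload a few rows of its gradient per slot, from which the server maintains a running estimate~\cite{stich,ef21}.
If all workers use the same rows, their uploads can be summed without exchanging indices~\cite{arctopk}.
A shared mask that depends on the data, however, gives Byzantine workers~\cite{blanchard} a vote on what the honest workers may upload.

Dong~\cite{dong} recently showed that projecting the server's estimates onto a ball makes the error floor of a penalty-based method independent of the compressor.
The FRPG-CS algorithm of that work ranks the rows by reported energies and adds $R$ random reserve rows.
Its guarantee comes entirely from the reserve, and its bound on the compression error grows as $(m/R)^2$ for $m$ rows, as for a random mask.
Moreover, this order cannot be improved uniformly over signals and contractive compressors~\cite[Lemma~6]{dong}.
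This leaves open whether forgeable reports can be of any provable use.

We ask for an instance-wise answer: can an online rule match, on every gradient sequence, the best mask schedule chosen in hindsight and without attackers?
Ranking the current residuals faces three obstacles.
Short spikes can outrank many small errors that persist.
A Byzantine worker can force a row into the mask during a spike, which then stays in the estimates of the honest workers.
Finally, forged reports can crowd out useful rows.
We address the first two obstacles by uploading window averages on all dyadic time scales, so that the harm of any forced row is bounded by a maximal function.
We address the third by electing the rows from clipped reports.

\subsection{Related Works}
\paragraph{Byzantine resilience with compression}
Penalty-based methods bound the influence of each worker~\cite{rsa,frpg}.
Compression has been combined with robust aggregation in~\cite{broadcast,rammal}, and shared supports are used in~\cite{rosdhb,dong}.
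These analyses describe the compressor by a worst-case variance or contraction factor.

\paragraph{Data-dependent sparsification}
Top-$K$ selection has provable benefits when the features are rare~\cite{rare}, and momentum repairs the behavior of EF21 under noise~\cite{momentum}.
The closest objective to ours is that of Sahu \emph{et al.}~\cite{sahu}, who show that a hard threshold minimizes the total compression error of a given sequence of compressor inputs under a total budget.
In tracking, each selection changes all later inputs, and our benchmark optimizes over this dependence as well.

\paragraph{Online tracking and voting}
Refresh priorities under a bandwidth limit were studied in~\cite{olston}.
Yi and Zhang~\cite{yizhang} obtained logarithmic competitive ratios for the number of messages that keep one function within a fixed tolerance.
We borrow the comparison under extra bandwidth from~\cite{speed}, the notion of instance optimality from~\cite{cdd}, and the dyadic hierarchy rebuilt in the background from dynamic data structures~\cite{bentley,overmars}.
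Our election is a variant of the concave-welfare rules for committees and public goods~\cite{aziz,fain}.
We are not aware of an earlier sparsifier with a constant competitive ratio for the tracking error, even without Byzantine workers.

\subsection{Our Contributions}
\begin{itemize}
\item We propose a deterministic tracker that competes with every clairvoyant schedule of $r$ rows per slot by using ${\cal O}(r\log(m/r))$ rows per slot.
The guarantee holds on each sample path, so the gradients and the attack may depend on the earlier masks.
\item We quantify the price of manipulation.
For gradients of norm at most $\rho$, forged reports add only $\widetilde{\cal O}(B\rho r/s)$ to the summed tracking error.
With a logarithmic election rule, all but $\widetilde{\cal O}(Qr/s)$ honest workers receive an individual guarantee in each slot, where $Q$ is the number of workers.
\item We prove lower bounds on the bandwidth overhead and on the price of manipulation, and we show that FRPG-CS and top-row selection are polynomially far from instance optimality.
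\end{itemize}

\textbf{Organization.}~Section~\ref{sec:problem} describes the problem and the benchmark, and Section~\ref{sec:alg} develops the tracker.
Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds, and Section~\ref{sec:end} concludes.
The proofs are in the appendices.

\section{Problem Description and Preliminaries}\label{sec:problem}
\subsection{Gradient Tracking in Penalty-Based Federated Learning}
A server communicates with $N$ honest workers, indexed by $n=1,\ldots,N$, and $B$ Byzantine workers, and $Q:=N+B$.
Each vector $x$ is divided into $m$ rows $x[1],\ldots,x[m]$ of any common length, and $x[J]$ is its restriction to a set $J$ of rows.
In slot $k\ge1$, honest worker $n$ obtains a vector $g_{n,k}$ with $\|g_{n,k}\|\le\rho$.
The server then forms a state $\gh_{n,k}$ for each worker, and the aggregated tracking error is $E_k:=\sum_{n=1}^N(\gh_{n,k}-g_{n,k})$.
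Our tracking theorems assume nothing else about $g_{n,k}$.

Our application is the minimization of
\[
F(w):=f_0(w_0)+\sum_{n=1}^N\{f_n(w_n)+\lambda p_n(w_0-w_n)\}
\]
by the fault-resilient proximal gradient (FRPG) recursions with the stepsizes of~\cite[Sec.~III-A]{dong}.
There, $g_{n,k}=\lambda\nabla p_n(w_{0,k}-w_{n,k})$, and the server update uses $\sum_{n=1}^Q\gh_{n,k}$.

\begin{assumption}[Used only for FRPG]\label{as:frpg}
Each $f_n$ is smooth and $\delta_n$-strongly convex with $\delta_n>0$.
Each $p_n$ is convex and smooth with $\lambda\|\nabla p_n\|\le\rho$.
The stochastic gradients are conditionally unbiased with bounded conditional variance, and the initialization is deterministic.
\end{assumption}

For positive weights $\{\varpi_k\}$, we write $\|a\|_\varpi^2:=\sum_{k=1}^K\varpi_k\|a_k\|^2$.
Let $D_K:=\E F(w_K)-\min F$.

\begin{lemma}[{\cite[Theorem~1 and Lemma~4]{dong}}]\label{lem:dong}
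Suppose Assumption~\ref{as:frpg} holds, and each $\gh_{n,k}$ is determined by the end of slot $k$ and has norm at most $\rho$.
For every $\theta>0$, there are constants $A_\theta$ and $\{\chi_n\}$, independent of $K$ and of the communication format, such that
\begin{equation}\label{eq:dong}
D_K\le\frac{A_\theta}K+(1+\theta)\frac{K^2+5K}{(K+2)^2}\frac{B^2\rho^2}{\delta_0}+C_K,
\qquad C_K:=\frac{1+1/\theta}{2\delta_0}\,\E\|E\|_\varpi^2
\end{equation}
with $\varpi_k=(4k+29)/(K+2)^2$.
Moreover, $\E\|g_{n,k}-g_{n,k-1}\|^2\le\chi_n/(k+2)^2$ for $k\ge2$.
\end{lemma}

\subsection{Threat Model}
The Byzantine workers coordinate, see every vector in the system, and send arbitrary reports and payloads.
A missing or malformed message is read as zero.
The server is trusted and the honest links are reliable.
The server knows neither the honest identities nor $B$, and $B$ may exceed $N$.

\subsection{Clairvoyant Schedules}
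An \emph{$r$-sparse schedule} is a family $y=\{y_{n,k}\}$ with $y_{n,0}=0$ and the following property: for each $k$, there is a set of at most $r$ rows outside which $y_{n,k}=y_{n,k-1}$ for all honest $n$.
Both the rows and their new values may be chosen after the run has ended.
Thus, the benchmark covers every rule that updates $r$ shared rows per slot, including top, random, and cyclic selection with or without momentum.

The error of the schedule is $e_{n,k}:=g_{n,k}-y_{n,k}$.
We define its local size by
\begin{equation}\label{eq:gamma}
\Gamma_{n,k}[j]:=\max_{k/5\le k'\le k}\frac1{k-k'+1}\sum_{u=k'}^k\|e_{n,u}[j]\|,
\qquad \Gamma_{n,k}^2:=\sum_{j=1}^m\Gamma_{n,k}[j]^2 .
\end{equation}

\begin{lemma}[Local versus cumulative error]\label{lem:max}
If $\varpi_k\le5\varpi_{k'}$ whenever $k/5\le k'\le k$, then $\|\Gamma_n\|_\varpi^2\le20\|e_n\|_\varpi^2$.
\end{lemma}

Both the constant weights and the weights in~\eqref{eq:dong} satisfy this condition.

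\section{Multiscale Gradient Tracking}\label{sec:alg}
\subsection{Multiscale Framework}
Fix an integer $1\le b<m$, and let
\[
H:=1+\lceil\log_2(m/b)\rceil,\qquad s:=bH .
\]
The tracker has levels $i=0,\ldots,H-1$, each of which uploads at most $b$ rows per slot.
A \emph{job} is a pair $(i,t)$ with $i=0$ and $t\ge1$, or with $1\le i<H$ and $t\ge2$.
Its window is $\{(t-1)2^i+1,\ldots,t2^i\}$, and $\bar g_n^{i,t}$ is the average of $g_{n,k}$ over this window.
The job produces an estimate $h_n^{i,t}$ of that average.
For a pair that is not a job, we set $h_n^{i,t}:=0$.

The \emph{parent} of $(i,t)$ is $(i+1,t')$ with $t':=\lfloor t/2\rfloor-1$.
Job $(i,t)$ starts in slot $t2^i$ with the residuals
\begin{equation}\label{eq:res}
z_n^{i,t}:=\bar g_n^{i,t}-h_n^{i+1,t'}
\end{equation}
from which a mask $\Mset_{i,t}$ of $\min\{m,b2^i\}$ rows is elected.
These rows of $\bar g_n^{i,t}$ are uploaded in slots $t2^i,\ldots,(t+1)2^i-1$, and
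\begin{equation}\label{eq:h}
h_n^{i,t}[j]:=\begin{cases}\bar g_n^{i,t}[j],&j\in\Mset_{i,t},\\ h_n^{i+1,t'}[j],&\text{otherwise.}\end{cases}
\end{equation}

The parent ends in slot $(t'+1)2^{i+1}-1<t2^i$, so~\eqref{eq:res} is available in time.
The top level uploads all rows, and job $(0,k)$ ends within slot $k$.
For a Byzantine worker, \eqref{eq:h} is applied to whatever it uploads.
The state is $\gh_{n,k}:=\Pi_\rho(h_n^{0,k})$, where $\Pi_\rho$ projects onto the ball of radius $\rho$.
As in~\cite{dong}, the projection bounds every state and does not increase an honest error; here, it is applied only when the state is read.

\begin{algorithm}[!t]
\caption{Multiscale Gradient Tracking}\label{alg}
\begin{algorithmic}[1]
\REQUIRE rows per level $b$; radius $\rho$; election function $\phi$.
\FOR{$k=1,\ldots,K$}
\FOR{each job $(i,t)$ with $t2^i=k$}
\STATE Workers report the row energies of~\eqref{eq:res}
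\STATE Server clips the reports, elects $\Mset_{i,t}$ via~\eqref{eq:elect}, and broadcasts it
\ENDFOR
\STATE Workers upload the next $b$ rows of each running job
\STATE Server and workers apply~\eqref{eq:h} to each job that ends
\STATE Server sets $\gh_{n,k}=\Pi_\rho(h_n^{0,k})$ for $n=1,\ldots,Q$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Mask Election}
An honest worker reports $\psi_n[j]=\|z_n^{i,t}[j]\|^2$.
Its parent estimate is assembled from at most $H-1$ window averages, so $\sum_j\psi_n[j]\le(1+\sqrt{H-1})^2\rho^2\le2H\rho^2$.
The server sets negative entries to zero and scales down any report whose sum exceeds $2H\rho^2$.
Starting from $\Mset=\emptyset$, it then repeatedly adds a row $j\notin\Mset$ that maximizes the score
\begin{equation}\label{eq:elect}
\sum_{n=1}^Q\phi'(A_n)\psi_n[j],\qquad A_n:=\sum_{j'\notin\Mset}\psi_n[j']
\end{equation}
where terms with $A_n=0$ are zero. We use
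\[
\phi_2(x)=x,\qquad \phi_1(x)=\sqrt x,\qquad \phi_0(x)=\ln(1+x/\varepsilon^2),\quad\varepsilon>0 .
\]
The first ranks the summed energies, while the other two discount the workers that report a large unserved energy.

\subsection{Communication and Memory}
Each worker uploads at most $s$ rows in every slot.
The reports cost fewer than $2m$ scalars per slot on average, compared with $m$ in FRPG-CS.
Individual masks correspond to running Algorithm~\ref{alg} separately at each worker, in which case only row indices accompany the payload.
Each worker stores ${\cal O}(H)$ vectors, and so does the server for each worker.

\begin{remark}[Dropping the per-worker states]
Suppose the server discards whatever a worker uploads in a job beyond a total energy of $\rho^2$, which never affects an honest worker.
Then $\|h_n^{0,k}\|\le\rho\sqrt H$ for every worker.
The server can therefore omit the projection and keep only the sums $\sum_nh_n^{i,t}$ and $H$ counters per worker.
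Our tracking bounds are unchanged, since they are proved for $h_n^{0,k}$, and Lemma~\ref{lem:dong} applies with $\rho\sqrt H$ in place of $\rho$.
\end{remark}

\section{Convergence Analysis}\label{sec:upper}
\subsection{Preliminary Results}
Fix a slot $k$ and an $r$-sparse schedule.
Let $t_0:=k$ and $t_{i+1}:=\lfloor t_i/2\rfloor-1$, and let $i^\ast$ be the first level $i\ge1$ with $t_i\le1$ or $i=H-1$.
We write $I_i$, $\Mset_i$, $\bar g_n^i$, $h_n^i$, and $z_n^i$ for the window and the other quantities of $(i,t_i)$.
If $t_{i^\ast}\le1$, we set $I_{i^\ast}:=\{0\}$ and $g_{n,0}:=0$.
In both cases, $h_n^{i^\ast}=\bar g_n^{i^\ast}$, and we let $\Mset_{i^\ast}$ contain all rows.

For $i<i^\ast$, let $J_i$ be the set of rows on which the schedule is not constant from slot $\min I_{i+1}$ to slot $\max I_i$, and define
\[
\mu_{n,i}:=\|z_n^i[J_i\setminus\Mset_i]\|,\qquad
\nu_{n,i}:=\|z_n^i[J_i^c]\|,\qquad
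\mu_n^2:=\sum_{i<i^\ast}\mu_{n,i}^2 .
\]
Thus, $\mu_n$ measures the rows that the schedule changed and the elections missed.
For a Byzantine worker, $\mu_{n,i}^2$ and $\nu_{n,i}^2$ denote the sums of its clipped report over the same sets.

\begin{lemma}[Error decomposition]\label{lem:dec}
For arbitrary masks and each $i<i^\ast$, we have $|J_i|\le5r2^i$.
For each $j\notin J_i$, there is a level $p\in(i,i^\ast]$, common to all honest workers, such that
\begin{equation}\label{eq:row}
\|z_n^i[j]\|\le8\Gamma_{n,k}[j]+\begin{cases}\|z_n^p[j]\|,&p<i^\ast\text{ and }j\in J_p\setminus\Mset_p,\\0,&\text{otherwise.}\end{cases}
\end{equation}
Consequently, each honest worker satisfies
\begin{equation}\label{eq:dec}
\max\Bigl\{\sqrt{\mu_{n,i}^2+\nu_{n,i}^2},\ \|g_{n,k}-\gh_{n,k}\|\Bigr\}\le8\Gamma_{n,k}+\mu_n .
\end{equation}
\end{lemma}

The term $8\Gamma_{n,k}$ does not depend on the masks or on the number of levels.
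It absorbs the effect of all rows that the Byzantine workers force into a mask, so only the displaced rows remain to be controlled.

\begin{lemma}[Election]\label{lem:elect}
If $b\ge10r$ and $\phi\in\{\phi_0,\phi_1\}$, then for any reports and $i<i^\ast$,
\begin{equation}\label{eq:lemelect}
\sum_{n=1}^Q\mu_{n,i}^2\,\phi'(\mu_{n,i}^2+\nu_{n,i}^2)\le\frac{10r}b\sum_{n=1}^Q\phi(\nu_{n,i}^2)
\end{equation}
where terms with $\mu_{n,i}=0$ on the left are zero.
\end{lemma}

\subsection{Main Results}
The following bounds hold simultaneously for all signals, attacks, slots, and $r$-sparse schedules.
We have not optimized the constants.

\begin{theorem}[Instance optimality]\label{thm:main}
If $b\ge20r$, Algorithm~\ref{alg} with $\phi_2$ achieves
\begin{equation}\label{eq:main}
\Bigl(\sum_{n=1}^N\|g_{n,k}-\gh_{n,k}\|^2\Bigr)^{1/2}
\le48\Bigl(\sum_{n=1}^N\Gamma_{n,k}^2\Bigr)^{1/2}+16\rho\sqrt{\frac{BH^3r}s}.
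\end{equation}
Hence, for an absolute constant $C$ and every $K$,
\begin{equation}\label{eq:cum}
\sum_{k=1}^K\sum_{n=1}^N\|g_{n,k}-\gh_{n,k}\|^2
\le C\min_y\sum_{k=1}^K\sum_{n=1}^N\|g_{n,k}-y_{n,k}\|^2+CK\rho^2\frac{BH^3r}s .
\end{equation}
\end{theorem}

The choice $b=20r$ gives $s={\cal O}(r\log(m/r))$.
For $B=0$, the last term vanishes and~\eqref{eq:cum} is a constant competitive ratio.
The same is true of individual masks for any $B$, since each honest worker then holds its own election.

The learning error depends on $\|E_k\|$, and deriving it from~\eqref{eq:main} would cost a factor $\sqrt N$.
The concave rules avoid this loss.

\begin{theorem}[Price of manipulation]\label{thm:manip}
(a) If $b\ge40rH$, Algorithm~\ref{alg} with $\phi_1$ achieves
\begin{equation}\label{eq:manip}
\|E_k\|\le\sum_{n=1}^N\|g_{n,k}-\gh_{n,k}\|\le32\sum_{n=1}^N\Gamma_{n,k}+57B\rho\,\frac{H^{5/2}r}s .
\end{equation}
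(b) If $b\ge10r$, Algorithm~\ref{alg} with $\phi_0$ achieves $\|g_{n,k}-\gh_{n,k}\|\le16\Gamma_{n,k}+\varepsilon$ for all but at most
\[
40\,Q\,\frac{H^2r}s\ln\Bigl(1+\frac{2H\rho^2}{\varepsilon^2}\Bigr)
\]
honest workers in each slot.
\end{theorem}

The Byzantine payloads already perturb the aggregate by up to $B\rho$.
By~\eqref{eq:manip}, forging the reports adds only a small fraction of this once $s/r$ exceeds a polylogarithm.
Part (b) also holds for any subset of the honest workers and a schedule designed for that subset alone, since its proof places no condition on the other reports.

\begin{corollary}[Penalty-based learning]\label{cor}
Suppose Assumption~\ref{as:frpg} holds, and run FRPG with Algorithm~\ref{alg} and $\phi_1$.
With the weights in~\eqref{eq:dong}, let $\OPT_r:=\min_y\sum_{n=1}^N\|g_n-y_n\|_\varpi$.
For every $1\le r\le b/(40H)$,
\begin{equation}\label{eq:ck}
C_K\le\frac{1+1/\theta}{2\delta_0}\,\E\Bigl(144\,\OPT_r+128B\rho\frac{H^{5/2}r}s\Bigr)^2 .
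\end{equation}
For every fixed nonempty set $J$ of rows,
\begin{equation}\label{eq:J}
\sqrt{\E\,\OPT_r^2}\le\sum_{n=1}^N\Bigl\{\sqrt{\E\|g_n[J^c]\|_\varpi^2}
+12(\rho+\sqrt{\chi_n})\Bigl\lceil\frac{|J|}r\Bigr\rceil\frac{\sqrt{1+\ln K}}K\Bigr\}.
\end{equation}
In addition, $C_K={\cal O}((mH/s)^2\ln K/K^2)$, and therefore $\limsup_{K\to\infty}D_K\le B^2\rho^2/\delta_0$.
\end{corollary}

The tracker thus keeps the floor of~\cite{dong}, and its worst-case compression term is larger by at most a factor of order $H^2$.
When the honest gradients concentrate on an unknown set $J$, \eqref{eq:ck} and~\eqref{eq:J} replace $m$ by $|J|$, at the cost of the energy outside $J$ and the manipulation term.

\begin{remark}[Low-rank compression]
Suppose the signal of one worker is a matrix with smaller dimension $m$, and the increments of the schedule have rank at most $r$.
Let each job add to its parent the best rank-$b2^i$ approximation of~\eqref{eq:res}, with $b\ge5r$.
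The averages of the schedule over $I_i$ and $I_{i+1}$ differ by a matrix of rank at most $5r2^i$.
By~\eqref{eq:avg} below, $\|\bar g_n^i-h_n^i\|\le\|\bar g_n^{i+1}-h_n^{i+1}\|+8\Gamma_{n,k}$, so the tracking error is at most $8H\Gamma_{n,k}$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
A \emph{row protocol} selects at most $s$ shared rows per slot, on which the workers upload arbitrary values.
The state of a worker on a row is zero or one of the values that it has uploaded on that row.
The choices may be random and may use unlimited reports, but not the future signals or the honest identities.
This class contains FRPG-CS and Algorithm~\ref{alg} whenever their projections are inactive, as in parts (a) and (c) below.
Part (b) is unaffected by a projection.

\begin{theorem}\label{thm:lower}
Let $s\ge r$.
\begin{itemize}
\item[(a)] Let $N=1$, $B=0$, and $m\ge2r(2\beta)^{\lceil8s/r\rceil}$ for an integer $\beta\ge16$.
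For every row protocol, there is a signal on which its expected cumulative squared error is at least $\beta/24$ times that of an $r$-sparse schedule.
This schedule only copies current values of the signal.
\item[(b)] Let $q:=\lceil4s/r\rceil$, $t:=\min\{N,\lfloor B/q\rfloor\}$, and $m\ge qrK$.
For every row protocol, there are an attack and signals that an $r$-sparse schedule tracks exactly, such that the following holds for $K/2\le k\le K$:
$\E\|E_k\|^2\ge t^2\rho^2/4$, and $t$ honest workers each have $\E\|g_{n,k}-\gh_{n,k}\|^2\ge\rho^2/4$.
\item[(c)] Let $N=1$, $B=0$, and $K:=\lfloor(m-s)/(2s)\rfloor\ge1$.
Consider FRPG-CS with any division of its $s$ rows into ranked and reserve rows, including pure top-row selection.
There is a signal on which its expected cumulative squared error is at least $K^2/4$, while that of a $1$-sparse schedule is at most $4sK$.
\end{itemize}
\end{theorem}

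By part (a) and Theorem~\ref{thm:main}, the bandwidth needed for a constant competitive ratio is $\Theta(r\log(m/r))$.
When $s\le Br/5$ and $N\ge Br/s$, we have $t=\Theta(Br/s)$ in part (b), so the manipulation terms in~\eqref{eq:main} and~\eqref{eq:manip} are optimal up to powers of $H$.
If also $B=\Theta(Q)$, the number of exceptions in Theorem~\ref{thm:manip}(b) is optimal up to logarithms.
Part (c) gives the ratio $\Omega(m/s^2)$.

\section{Concluding Remarks}\label{sec:end}
We have shown that a logarithmic bandwidth overhead is necessary and sufficient to track gradients within a constant factor of a clairvoyant mask schedule.
We have also bounded the effect of forged reports from above and below, and shown that the tracker preserves the error floor of penalty-based FL.

The benchmark is evaluated on the gradient sequence that the run produces.
When the gradients depend on the masks, another schedule would produce another sequence, and we make no claim about that run.
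The lower bounds use constructed signals rather than FRPG trajectories, and we report no experiments.
It remains open to close the logarithmic gaps in the manipulation terms and to reduce the reports below $m$ scalars per slot.

\appendices
\section{Proofs of Lemmas~\ref{lem:max}--\ref{lem:elect}}
\subsection{Proof of Lemma~\ref{lem:max}}
The Hardy--Littlewood inequality~\cite{hl} states that, for nonnegative $a_1,\ldots,a_K$,
\[
\sum_{k=1}^K\Bigl(\max_{1\le k'\le k}\frac1{k-k'+1}\sum_{u=k'}^ka_u\Bigr)^2\le4\sum_{k=1}^Ka_k^2 .
\]
Take $a_u=\sqrt{\varpi_u}\|e_{n,u}[j]\|$.
Since $\varpi_k\le5\varpi_u$ for every $u$ in~\eqref{eq:gamma}, the quantity $\sqrt{\varpi_k}\Gamma_{n,k}[j]$ is at most $\sqrt5$ times the maximum above.
Summing over $j$ proves the claim.

\subsection{Proof of Lemma~\ref{lem:dec}}
The definition of $t_{i+1}$ gives $t_i-3\le2t_{i+1}\le t_i-2$.
Hence, $I_{i+1}$ precedes $I_i$, and induction gives
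\begin{equation}\label{eq:chain}
t_i2^i\le k\le t_i2^i+3(2^i-1).
\end{equation}
If $t_{i+1}\ge2$, then $\min I_{i+1}>(t_i-5)2^i$.
Otherwise, $t_i\le5$ and $\min I_{i+1}=0$.
In both cases, $\max I_i-\min I_{i+1}\le5\cdot2^i$, so $|J_i|\le5r2^i$.

Let $\bar e_n^i$ and $\bar y_n^i$ denote averages over $I_i$.
If $(i,t_i)$ is a job, then~\eqref{eq:chain} shows that there are at most $4\cdot2^i$ slots from $\min I_i$ to $k$.
It also gives $\min I_i\ge k/5$, because $(t_i+3)/(t_i-1)\le5$ for $t_i\ge2$ and $I_0=\{k\}$.
If $I_i=\{0\}$, then $\bar e_n^i=0$.
Therefore,
\begin{equation}\label{eq:avg}
\|\bar e_n^i[j]\|\le4\Gamma_{n,k}[j],\qquad 0\le i\le i^\ast .
\end{equation}

For $j\notin J_i$, let $p$ be the first level above $i$ with $j\in\Mset_p\cup J_p$, where $J_{i^\ast}:=\emptyset$.
No level strictly between $i$ and $p$ uploads row $j$, so $h_n^{i+1}[j]=h_n^p[j]$.
Since $j\notin J_i\cup\cdots\cup J_{p-1}$, we also have $\bar y_n^i[j]=\bar y_n^p[j]$.
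Thus,
\[
z_n^i[j]=\bar e_n^i[j]-\bar e_n^p[j]+(\bar g_n^p[j]-h_n^p[j]).
\]
The last term is zero if $j\in\Mset_p$.
Otherwise, it equals $z_n^p[j]$ and $j\in J_p\setminus\Mset_p$.
Together with~\eqref{eq:avg}, this proves~\eqref{eq:row}.

Taking the Euclidean norm over $j\notin J_i$ gives $\nu_{n,i}\le8\Gamma_{n,k}+(\sum_{p>i}\mu_{n,p}^2)^{1/2}$.
The triangle inequality in the plane then yields the first bound in~\eqref{eq:dec}.
Finally, $g_{n,k}-h_n^0$ equals $z_n^0$ outside $\Mset_0$ and vanishes on $\Mset_0$, so its squared norm is at most $\mu_{n,0}^2+\nu_{n,0}^2$.
The projection does not increase the distance to $g_{n,k}$.

\subsection{Proof of Lemma~\ref{lem:elect}}
During the election, let $\widetilde A_n:=\sum_{j\notin\Mset\cup J_i}\psi_n[j]\le A_n$, which starts at $\nu_{n,i}^2$.
When a row $j\notin J_i$ is elected, concavity gives
\[
\phi'(A_n)\psi_n[j]\le\phi(\widetilde A_n)-\phi(\widetilde A_n-\psi_n[j]).
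\]
The winning scores of all such steps therefore sum to at most $\sum_n\phi(\nu_{n,i}^2)$.
There are at least $b2^i-|J_i|\ge b2^i/2$ such steps, so one of them has a winning score $\pi\le2\sum_n\phi(\nu_{n,i}^2)/(b2^i)$.

Just before that step, let $x_n:=\sum_{j\in J_i\setminus\Mset}\psi_n[j]$.
Then $x_n\ge\mu_{n,i}^2$ and $A_n\le x_n+\nu_{n,i}^2$.
Every unelected row has a score of at most $\pi$, and summing over $J_i\setminus\Mset$ gives
\[
\sum_{n=1}^Qx_n\phi'(x_n+\nu_{n,i}^2)\le5r2^i\pi .
\]
For both $\phi_0$ and $\phi_1$, the map $x\mapsto x\phi'(x+\nu^2)$ is nondecreasing, which proves~\eqref{eq:lemelect}.

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:manip}}
\subsection{Proof of Theorem~\ref{thm:main}}
For $i<i^\ast$, let $m_i:=5r2^i$ and
\[
u_i[j]:=\Bigl(\sum_{n=1}^N\|z_n^i[j]\|^2\Bigr)^{1/2},\qquad
v[j]:=8\Bigl(\sum_{n=1}^N\Gamma_{n,k}[j]^2\Bigr)^{1/2},\qquad
\tau_i:=\max_{j\notin\Mset_i}u_i[j].
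\]
Set $\tau_{i^\ast}:=0$, and let $v_{(1)}\ge v_{(2)}\ge\cdots$ be the sorted entries of $v$.
Let $c_i[j]$ be the sum of the clipped Byzantine reports on row $j$, so that $\sum_jc_i[j]\le2HB\rho^2$.
Since $\phi_2$ ranks the summed energies, every elected row satisfies $\tau_i\le u_i[j]+\sqrt{c_i[j]}$.

Among the $b2^i$ elected rows, at most half have $c_i[j]>4HB\rho^2/(b2^i)$, and at most $m_i$ lie in $J_i$.
Since $b\ge20r$, at least $m_i$ elected rows remain, and one of them has $v[j]\le v_{(m_i)}$.
For this row, \eqref{eq:row} gives $u_i[j]\le v[j]+\max_{p>i}\tau_p$.
Hence,
\[
\tau_i\le a_i+\max_{p>i}\tau_p,\qquad a_i:=v_{(m_i)}+2\rho\sqrt{HB/(b2^i)} .
\]
Downward induction gives $\tau_i\le\sum_{i\le p<i^\ast}a_p$, that is,
\[
\sqrt{m_i}\,\tau_i\le\sum_{i\le p<i^\ast}2^{-(p-i)/2}\sqrt{m_p}\,a_p .
\]

The rank intervals $(m_i/2,m_i]$ are disjoint and each contains at least $m_i/2$ integers, so $\sum_im_iv_{(m_i)}^2\le2\|v\|^2$.
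Moreover, $\sum_{n\le N}\mu_n^2\le\sum_im_i\tau_i^2$ because $|J_i|\le m_i$.
Young's convolution inequality with $\sum_{p\ge0}2^{-p/2}=2+\sqrt2$ yields
\[
\Bigl(\sum_{n=1}^N\mu_n^2\Bigr)^{1/2}
\le(2+\sqrt2)\Bigl(\sqrt2\|v\|+2\rho H\sqrt{5Br/b}\Bigr)
\le5\|v\|+16\rho H\sqrt{Br/b}.
\]
By~\eqref{eq:dec}, the left-hand side of~\eqref{eq:main} exceeds this by at most $\|v\|$, and substituting $b=s/H$ proves~\eqref{eq:main}.
Squaring, summing over $k$, and applying Lemma~\ref{lem:max} give~\eqref{eq:cum}.

\subsection{Proof of Theorem~\ref{thm:manip}}
Let $R_n:=8\Gamma_{n,k}+\mu_n$ for each honest worker.
By~\eqref{eq:dec}, $R_n$ bounds both its tracking error and $(\mu_{n,i}^2+\nu_{n,i}^2)^{1/2}$ at every level.
Every worker has $\nu_{n,i}^2\le2H\rho^2$.
In both parts, we drop the Byzantine terms on the left of~\eqref{eq:lemelect} and sum over the at most $H$ levels.

(a) With $\kappa:=20rH/b\le1/2$ and $0/0:=0$, we obtain
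\[
\sum_{n=1}^N\frac{\mu_n^2}{R_n}\le\kappa\Bigl(\sum_{n=1}^NR_n+B\rho\sqrt{2H}\Bigr).
\]
Since $\mu_n^2/R_n=(R_n-8\Gamma_{n,k})^2/R_n\ge R_n-16\Gamma_{n,k}$, it follows that
\[
\sum_{n=1}^NR_n\le32\sum_{n=1}^N\Gamma_{n,k}+2\kappa B\rho\sqrt{2H}.
\]
This implies~\eqref{eq:manip} because $40\sqrt2<57$.

(b) In the same way,
\[
\sum_{n=1}^N\frac{\mu_n^2}{R_n^2+\varepsilon^2}\le\frac{10rH}b\,Q\ln\Bigl(1+\frac{2H\rho^2}{\varepsilon^2}\Bigr).
\]
A worker with $\mu_n>8\Gamma_{n,k}+\varepsilon$ has $R_n+\varepsilon<2\mu_n$ and contributes more than $1/4$ to the sum, which bounds the number of such workers.
Every other honest worker has $R_n\le16\Gamma_{n,k}+\varepsilon$.

\section{Proof of Corollary~\ref{cor}}
On each sample path, apply~\eqref{eq:manip} with the schedule that attains $\OPT_r$.
Minkowski's inequality, Lemma~\ref{lem:max}, and $\sum_{k\le K}\varpi_k\le5$ give
\[
\|E\|_\varpi\le32\sqrt{20}\,\OPT_r+57\sqrt5\,B\rho H^{5/2}r/s
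\]
which proves~\eqref{eq:ck}.

For~\eqref{eq:J}, let $P:=\lceil|J|/r\rceil$.
Consider the schedule that is zero through slot $P$ and then copies the current values on $J$ cyclically with period $P$.
Rows of $J$ that have not been copied exist only for $k<2P$, and they contribute at most $\rho\le2P\rho/k$ to $\|e_{n,k}\|$.
The error on the other rows of $J$ is bounded by a sum of at most $P$ increments $\|g_{n,u}-g_{n,u-1}\|$ with $u>k/2$ and $u\ge2$.
Lemma~\ref{lem:dong} thus gives
\[
(\E\|e_{n,k}[J]\|^2)^{1/2}\le2P(\rho+\sqrt{\chi_n})/k .
\]
Now use $e_{n,k}[J^c]=g_{n,k}[J^c]$ and $\sum_{k\le K}\varpi_k/k^2\le33(1+\ln K)/K^2$.

For the worst-case bound, each row of $h_n^{0,k}$ comes from some $\bar g_n^i$, so
\[
\|g_{n,k}-\gh_{n,k}\|^2\le\sum_{i\le i^\ast}\|g_{n,k}-\bar g_n^i\|^2 .
\]
The windows are deterministic.
If $(i,t_i)$ is a job, its slots $u$ satisfy $u\ge k/5$ and $k-u\le4\cdot2^i$, so $\E\|g_{n,k}-\bar g_n^i\|^2\le400\cdot4^i\chi_n/k^2$.
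Otherwise, \eqref{eq:chain} gives $k\le4\cdot2^i$, and the term is at most $\rho^2\le16\cdot4^i\rho^2/k^2$.
Since $2^{H-1}<2m/b$, we obtain $\E\|E_k\|^2={\cal O}((m/b)^2/k^2)$ and the stated order of $C_K$.
Letting $K\to\infty$ and then $\theta\downarrow0$ in~\eqref{eq:dong} gives the floor.

\section{Proof of Theorem~\ref{thm:lower}}
The signals use one coordinate of each row.
In parts (a) and (c), they are multiplied by a constant small enough to meet the norm bound and keep the projections inactive; we omit this common scale.

\subsection{Bandwidth Overhead}
Let $h:=\lceil8s/r\rceil\ge8$ and $T:=2(2\beta)^h$.
For $\varsigma\in\{\pm1\}^h$ and $1\le i\le h$, let $x_i(\varsigma):=\sum_{u=1}^i\varsigma_u\beta^{-u/2}$.
Since $\beta\ge16$, the $2^i$ possible values of $x_i$ are more than $\beta^{-i/2}$ apart, and
\[
\tfrac23\beta^{-1/2}\le|x_i|\le\tfrac43\beta^{-1/2},\qquad |x_h-x_i|\le\tfrac43\beta^{-(i+1)/2}.
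\]

During slots $1,\ldots,T$, a batch of $r2^h$ previously zero rows is launched every $2^h$ slots, which uses $rT\le m$ rows.
Each batch draws an independent uniform sign vector $\varsigma$.
For each $a\in\{\pm1\}^h$, it assigns the entrywise product $a\odot\varsigma$ to $r$ fixed rows.
In its first $2^h$ slots, called the preview, all its rows run through the $2^h$ values of $x_h$ in a fixed order.
The batch then passes through stages $i=1,\ldots,h$.
Stage $i$ lasts $2^h\beta^i$ slots, during which a row has the value $x_i(a\odot\varsigma)$, and the last value is kept afterwards.
All stages end by slot $K:=2T$.

In each preview slot, exactly $r$ rows of the batch show their final value, and the schedule copies these.
Its squared error on one row is at most $8\cdot2^h/\beta$ in the preview and $2\cdot2^h/\beta$ in each stage.
Its total is therefore at most $3rTh2^h/\beta$.

Call stage $i$ of a row \emph{covered} if a value uploaded on that row by the end of the stage lies within $\beta^{-i/2}/2$ of its signal.
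The zero state is never that close, and any value is that close to at most one possible $x_i$.
The sign $\varsigma_i$ is independent of everything that precedes stage $i$.
Thus, a value uploaded in stage $u$, with $u=0$ before the first stage, covers stage $i\ge u$ with probability at most $2^{u-i}$.
Each upload covers at most two stages in expectation, so at most $4Ts\le rTh/2$ of the $rTh$ stages are covered in expectation.

An uncovered stage costs at least $2^h/4$.
The expected error of the protocol is hence at least $rTh2^h/8$, and some fixed choice of the signs attains this value.
The ratio is at least $\beta/24$.

\subsection{Manipulation}
Assume $t\ge1$, and form $q$ disjoint groups of $t$ workers, each with its own block of $rK$ rows.
In each slot, the signals of a group switch from $0$ to $\rho/\sqrt{rK}$ on $r$ new rows of its block.
The other $Q-qt\ge N$ workers have zero signals, and all workers follow the protocol.

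At most $sK$ rows are ever selected, so some block has at most $sK/q\le rK/4$ selected rows in expectation.
Declare its group and $N-t$ of the zero-signal workers honest, and let the others be Byzantine with the same behavior.
The law of the run is unchanged, and the honest signals themselves form an $r$-sparse schedule.

For $k\ge K/2$, at least $rK/4$ active rows of this block have never been selected in expectation.
All states vanish on these rows.
Each of them contributes $\rho^2/(rK)$ to the squared error of every group member and $t^2\rho^2/(rK)$ to $\|E_k\|^2$.

\subsection{Ranked Rows With a Uniform Reserve}
Let $s_1$ rows be ranked and $s-s_1$ rows be drawn for the reserve.
In slot $k$, the first $s_1$ rows have the value $2(-1)^k$, the next $k$ rows have the value $1$, and the others are zero.
By induction, the first $s_1$ rows have residuals of magnitude at least $2$ in every slot, so they are always the ranked rows.

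Any other row escapes the reserve through slot $K$ with probability at least $1-K(s-s_1)/(m-s_1)\ge1/2$.
The expected cumulative squared error is thus at least $\sum_{k\le K}k/2\ge K^2/4$.
The schedule that ignores the first $s_1$ rows and copies each new row has the cumulative squared error $4s_1K\le4sK$.

\begin{thebibliography}{99}
\bibitem{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{stich} S.~U. Stich, J.-B. Cordonnier, and M.~Jaggi, ``Sparsified SGD with memory,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{ef21} P.~Richt\'arik, I.~Sokolov, and I.~Fatkhullin, ``EF21: A new, simpler, theoretically better, and practically faster error feedback,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{arctopk} C.~Chen, C.~Ma, Z.~Li, Y.~He, Y.~Dong, and K.~Yuan, ``An All-Reduce compatible Top-$K$ compressor for communication-efficient distributed learning,'' arXiv:2510.26709, 2025.
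\bibitem{blanchard} P.~Blanchard, E.~M. El~Mhamdi, R.~Guerraoui, and J.~Stainer, ``Machine learning with adversaries: Byzantine tolerant gradient descent,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{dong} Y.~Dong, ``Projected penalty-gradient tracking for communication-efficient Byzantine-resilient federated learning,'' arXiv:2611.22929, 2026.
\bibitem{rsa} L.~Li, W.~Xu, T.~Chen, G.~B. Giannakis, and Q.~Ling, ``RSA: Byzantine-robust stochastic aggregation methods for distributed learning from heterogeneous datasets,'' in \emph{Proc. AAAI}, 2019.
\bibitem{frpg} Y.~Dong, G.~B. Giannakis, T.~Chen, J.~Cheng, M.~J. Hossain, and V.~C.~M. Leung, ``Communication-efficient Byzantine-resilient federated learning over heterogeneous datasets,'' arXiv:2006.09992, 2020.
\bibitem{broadcast} H.~Zhu and Q.~Ling, ``Byzantine-robust distributed learning with compression,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~9, pp. 280--294, 2023.
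\bibitem{rammal} A.~Rammal, K.~Gruntkowska, N.~Fedin, E.~Gorbunov, and P.~Richt\'arik, ``Communication compression for Byzantine robust learning: New efficient algorithms and improved rates,'' in \emph{Proc. AISTATS}, 2024.
\bibitem{rosdhb} D.~Gupta, A.~Honsell, C.~Xu, N.~Gupta, and G.~Neglia, ``Reconciling communication compression and Byzantine-robustness in distributed learning,'' in \emph{Proc. AISTATS}, 2026.
\bibitem{rare} P.~Richt\'arik, E.~Gasanov, and K.~Burlachenko, ``Error feedback shines when features are rare,'' arXiv:2305.15264, 2023.
\bibitem{momentum} I.~Fatkhullin, A.~Tyurin, and P.~Richt\'arik, ``Momentum provably improves error feedback!'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{sahu} A.~N. Sahu, A.~Dutta, A.~M. Abdelmoniem, T.~Banerjee, M.~Canini, and P.~Kalnis, ``Rethinking gradient sparsification as total error minimization,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{olston} C.~Olston and J.~Widom, ``Best-effort cache synchronization with source cooperation,'' in \emph{Proc. AC~M SIGMOD}, 2002.
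\bibitem{yizhang} K.~Yi and Q.~Zhang, ``Multidimensional online tracking,'' \emph{ACM Trans. Algorithms}, vol.~8, no.~2, 2012.
\bibitem{speed} B.~Kalyanasundaram and K.~Pruhs, ``Speed is as powerful as clairvoyance,'' \emph{J. ACM}, vol.~47, no.~4, pp. 617--643, 2000.
\bibitem{cdd} A.~Cohen, W.~Dahmen, and R.~DeVore, ``Compressed sensing and best $k$-term approximation,'' \emph{J. Amer. Math. Soc.}, vol.~22, no.~1, pp. 211--231, 2009.
\bibitem{bentley} J.~L. Bentley and J.~B. Saxe, ``Decomposable searching problems I: Static-to-dynamic transformation,'' \emph{J. Algorithms}, vol.~1, no.~4, pp. 301--358, 1980.
\bibitem{overmars} M.~H. Overmars and J.~van Leeuwen, ``Worst-case optimal insertion and deletion methods for decomposable searching problems,'' \emph{Inf. Process. Lett.}, vol.~12, no.~4, pp. 168--173, 1981.
\bibitem{aziz} H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh, ``Justified representation in approval-based committee voting,'' \emph{Soc. Choice Welf.}, vol.~48, pp. 461--485, 2017.
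\bibitem{fain} B.~Fain, K.~Munagala, and N.~Shah, ``Fair allocation of indivisible public goods,'' in \emph{Proc. ACM EC}, 2018.
\bibitem{hl} G.~H. Hardy and J.~E. Littlewood, ``A maximal theorem with function-theoretic applications,'' \emph{Acta Math.}, vol.~54, pp. 81--116, 1930.
\end{thebibliography}
\end{document}
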